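# The Price of Dropouts in Differentially Private Gossip with Short Anonymous Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip with canceling noise can estimate a mean about as accurately as a trusted curator when no party drops out. We determine what dropouts cost when parties send short messages to random partners whose identities they do not learn.

Suppose that each of $n$ parties drops out with probability $p$ per iteration, and that an unbounded adversary reads a random fraction $\rho$ of the private messages or corrupts a fraction $\rho$ of the parties. We prove that every $(\varepsilon,\delta)$-differentially private protocol with messages of at most $(1-c)\log_2 n$ bits has mean squared error $\Omega(p\rho/(n\varepsilon^2))$. This is $p\rho$ times the error of local differential privacy. The protocol may be nonlinear and adaptive, and may use lossy public announcements. We assume that $\delta\le n^{-c}$, that the number $T$ of iterations satisfies $pT\le 1/4$, and that $T$, $1/p$, $1/\rho$ and $1/\varepsilon$ are at most a small power of $n$.

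Two upper bounds complete the picture when $\delta$ is inverse polynomial and $p\le 1/\mathrm{polylog}(n)$. For constant $\rho$, a quantized version of the IncA protocol matches the lower bound up to logarithmic factors. With $\log_2 n+O(\log\log n)$ bits per message, central accuracy is attainable for binary inputs, relative to the mean of a set that contains all survivors.

## 1 Introduction

Averaging is the basic step of decentralized learning. Under differential privacy (DP), a trusted curator can estimate the mean of $n$ values in $[0,1]$ with mean squared error (MSE) $O(1/(n^2\varepsilon^2))$. If each party privatizes its own value, the error is $\Theta(1/(n\varepsilon^2))$ [10, 11, 12]. Correlated noise closes this gap without a curator: the parties hide their values under noise terms that cancel in the sum [2, 3, 4].

A party that drops out leaves some noise uncanceled. Secure aggregation repairs this by finding out who left and reconstructing the missing terms [6, 7], which takes coordination. Sabater, Ben Mokhtar and Ramon [1] proposed to make each failure cheap instead. In their protocol IncA, a party sends its running value to a fresh random partner in each iteration, and injects its input gradually under noise of low variance. The protocol never uses the identity of a partner and needs no recovery phase.

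The experiments in [1] show that IncA loses less to dropouts than earlier correlated noise protocols. That paper leaves open how much noise IncA needs and how likely its privacy conditions are on random graphs. It also raises a more basic question. Could a better noise distribution, secret sharing, or adaptive error correction remove the cost of dropouts while keeping this unstructured form of communication?

We show that the answer depends on whether a message is long enough to name a party.

### 1.1 Contributions

1. **A lower bound for all protocols with short anonymous messages.** With at most $(1-c)\log_2 n$ bits per message, every private protocol has MSE $\Omega(p\rho/(n\varepsilon^2))$, in the parameter range stated in the abstract (Theorem 2). We place no restriction on memory, local computation, noise distributions or the estimator. The bound holds against each of the two adversaries of [1], and even if only the mean of the survivors is required.

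2. **An explicit analysis of IncA that matches the bound.** With one random partner per iteration, $\rho\le1/2$ and $C\ln(n/\delta)<T\le\sqrt n$, canceling noise of variance $O(\ln^3(n/\delta)/(T\varepsilon^2))$ suffices (Theorem 3). This answers both open questions of [1] in that setting. A version with short messages meets our lower bound up to logarithmic factors when $\rho$ is constant (Corollary 4).

3. **A threshold in the message length.** With $\log_2 n+O(\log\log n)$ bits and $p\le1/\mathrm{polylog}(n)$, the recovery method of [6, 7] can be run in our model. It gives central accuracy for binary inputs (Theorem 5). So the factor $1-c$ in the lower bound cannot be replaced by $1+c$.

The lower bound is our main result. It does not cover messages of unlimited precision, parties that can address each other, or computational privacy.

### 1.2 Structure of the paper

Section 2 defines the model and Section 3 describes the protocols used for the upper bounds. Section 4 states and discusses the results. Sections 5 and 6 cover related work and open problems. All proofs are in Appendix A.

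## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. Throughout,
$$0<\varepsilon<1,\qquad 0<\rho\le 1/2,\qquad 0<pT\le 1/4 .$$

### 2.1 Problem Statement

Party $i\in[n]$ holds $x_i\in[0,1]$, and the goal is to estimate $\bar x=\frac1n\sum_i x_i$. To separate the cost of privacy from the cost of missing inputs, we also allow other targets.

An *admissible target* is the mean of the inputs over a random set $\mathcal I$ that contains every party that never drops out. The set may depend on the execution, but its distribution must not depend on $x$. Both $\bar x$ and the mean of the survivors are admissible.

### 2.2 Differential Privacy

A protocol is $(\varepsilon,\delta)$-DP if the view $\mathcal V$ of the adversary satisfies
$$\Pr[\mathcal V(x)\in Y]\le e^\varepsilon\Pr[\mathcal V(x')\in Y]+\delta$$
for all events $Y$ and all $x,x'$ that differ at one uncorrupted party. The probability is over all randomness, including partners and dropouts. Our lower bound therefore also applies when privacy is required for every dropout schedule.

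### 2.3 Communication Model

There are $T$ synchronous iterations. In each one, every online party sends one symbol from an alphabet of size $Q$, where silence counts as a symbol. The symbol may be any function of the party's identity, its input, private and public coins, and all it has seen. Each iteration has one of two types, fixed in advance in any order.

- **Mixing.** Each symbol goes to an independent, uniformly random party in $[n]$. It is *delivered* if that party is online, and the sender learns whether it was delivered. A recipient sees the multiset of symbols delivered to it. Neither side learns the identity of the other.
- **Dissemination.** Each symbol is lost independently with probability $p$. The multiset of the remaining symbols is announced to everyone.

These types abstract the Mixing and Dissemination phases of [1]. A loss in dissemination models a dropout that occurs before the message has spread. Party 1 computes the estimate from its own history and all announcements.

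### 2.4 Failures

Let $O_t$ be the set of parties online in iteration $t$, with $O_1=[n]$ and $n_t=|O_t|$. After each iteration, every online party drops out permanently with probability $p$, independently of everything else. A party that drops out after iteration $t$ never processes what it received in iteration $t$. The *survivors* are $O_{T+1}$.

### 2.5 Threat Model

The adversary is passive and computationally unbounded. It knows the public coins, the dropout schedule, and the sender and recipient of every message. It sees all dissemination messages with their senders, and knows which were lost. In addition, it has one of two abilities.

- **Eavesdropping.** It reads each mixing message independently with probability $\rho$.
- **Collusion.** It sees the inputs, coins and messages of a set $\mathcal C$ of $\lfloor\rho n\rfloor$ parties, chosen before the execution.

For the eavesdropper we put $\mathcal C=\emptyset$. Parties outside $\mathcal C$ are *honest*.

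## 3 Protocols

In the upper bounds, $L=\lceil C\ln(n/\delta)\rceil$ for a sufficiently large constant $C$.

### 3.1 Base Protocol

We use IncA [1] with incremental injection, one partner per iteration and a forwarding weight $w\in(0,1/2]$. The weight used in [1] is $w=1/2$.

1. Party $i$ draws independent $\eta_i^\star\sim\mathcal N(0,\sigma_\star^2)$ and $\eta_{i,1},\dots,\eta_{i,T-1}\sim\mathcal N(0,\sigma_\Delta^2)$. It sets $\eta_{i,T}=0$, $\tilde x_i=x_i+\eta_i^\star$ and $y_i^{(0)}=\tilde x_i/T+\eta_{i,1}$.
2. In mixing iteration $t=1,\dots,T-1$, it sends $wy_i^{(t-1)}$. To obtain $y_i^{(t)}$ from $y_i^{(t-1)}$, it subtracts this amount if it was delivered, adds what it received, and adds $\tilde x_i/T+\eta_{i,t+1}-\eta_{i,t}$.
3. In iteration $T$, it disseminates $y_i^{(T-1)}$.

The estimate is the average of the announced values, clipped to $[0,1]$. Unlike [1], we do not track the total injected weight.

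### 3.2 Protocol with Short Messages

*Quantized IncA* takes $T=L+1$ and $w=1/L^2$. To transmit a real number $u$, a party sends a point $k$ of the grid $\sqrt{p/L}\,\mathbb Z$, chosen with probability proportional to $e^{-(k-u)^2/(2p)}$. The point is clipped to the part of the grid with $|k|\le CL^{7/2}/\varepsilon$. Whoever uses the message first adds independent $\mathcal N(0,p)$ noise to it. The sender updates its own state with $u$.

### 3.3 Protocol with Names

This protocol implements the double masking of [6, 7] for binary inputs. A symbol is silence or a pair consisting of the sender's name and a digit below $2L$. To *post* a string, a party pads it to a fixed length and disseminates each digit $L$ times. Each step is carried out for all primes $q\in(L,2L]$ before the next step begins.

1. In $L$ mixing iterations, each party sends fresh uniform elements of $\mathbb F_q$. An element delivered to another party is a *pair mask*. It is held by both parties and labeled by its sender and iteration.
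2. Each party draws a uniform *self mask* in $\mathbb F_q$. It splits this mask, and every pair mask it holds, into $L$ Shamir shares with threshold $\lceil0.6L\rceil$. It sends one share per mixing iteration in a fixed order, then posts the ordered list of labels. Let $\mathcal J$ be the set of parties whose lists are announced in full.
3. Each online $i\in\mathcal J$ posts, modulo $q$, the value $x_i+\eta_i$ plus its self mask, plus the pair masks it sent to members of $\mathcal J$, minus those it received from them. Let $\mathcal I$ be the set of parties whose values are announced in full.
4. Each online party posts the shares it holds of self masks of members of $\mathcal I$, and the shares of pair masks that it received from members of $\mathcal J\setminus\mathcal I$.

Here $\eta_i$ is the difference of two independent negative binomial variables with shape $4/n$ and ratio $e^{-\varepsilon}$, as in [20]. The estimator removes the masks from the sum of the values of $\mathcal I$. It takes the integer of least absolute value with the resulting residues, divides by $|\mathcal I|$, and clips to $[0,1]$.

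## 4 Privacy and Accuracy Analysis

### 4.1 Abstract Result

We first bound how much any protocol can learn about the frequency of ones. Let $H=[n]\setminus(\mathcal C\cup\{1\})$. Draw the inputs independently, with $x_i\sim\mathrm{Bernoulli}(\beta)$ for $i\in H$ and with any fixed distribution for the other parties. Define
$$s_i=\frac{x_i-\beta}{\beta(1-\beta)},\qquad S=\sum_{i\in H}s_i,\qquad I(\beta)=\mathbb E\big[\mathbb E[S\mid\mathcal D]^2\big].$$
Here $\mathcal D$ consists of the history of party 1, the announcements, the public coins and the dropout schedule. Thus $I(\beta)$ is the Fisher information of $\mathcal D$ about $\beta$.

**Theorem 1.** *Let $\beta\in(0,1/2]$ and $B=\max\{T,1/p,1/\rho,1/\beta,\ln n\}$. Every protocol in the model of Section 2 that is $(\varepsilon,\delta)$-DP against either adversary satisfies*
$$I(\beta)\le C\,\frac{n\varepsilon^2}{p\rho}+B^{C}\big(\sqrt{nQ}+n\delta\big).$$

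Under local DP, the Fisher information is $O(n\varepsilon^2)$ [13]. When the first term dominates, $n$ gossiping parties are therefore worth at most $O(n/(p\rho))$ locally private ones.

**Discussion.** The proof has three steps.

First, we condition on a sample of the message histograms. This sample has about $QT\log n$ bits, so the parties remain nearly independent on average.

Second, privacy implies that $s_i$, after a small correction, is almost uncorrelated with each message of party $i$. These two facts are not enough. They also hold without dropouts, where the histograms can determine the sum exactly.

Third, dropouts make the likelihood a smooth function of the histograms. We use this to subtract from $S$ a variable whose conditional mean is exactly zero. The variance of what remains is controlled by the correlations from the second step.

### 4.2 Lower Bound on the Error

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For every $c\in(0,1)$ there is $\kappa>0$ such that, for all sufficiently large $n$, if*
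$$Q\le n^{1-c},\qquad \delta\le n^{-c},\qquad \max\{T,\,1/p,\,1/\rho,\,1/\varepsilon\}\le n^\kappa,$$
*then every protocol in the model of Section 2 that is $(\varepsilon,\delta)$-DP against either adversary has, for every admissible target,*
$$\mathrm{MSE}\ \ge\ c_0\,\frac{p\rho}{n\varepsilon^2}$$
*on some input $x\in\{0,1\}^n$ with at most $3n^{1-3\kappa}$ ones.*

This error is caused by privacy and dropouts together. Without dropouts, IncA has central accuracy [1]. Without privacy, one dissemination of such sparse inputs gives MSE $O(pn^{-1-3\kappa})$, which is polynomially smaller than the bound.

For a fixed dropout rate $p$, the bound does not decrease with $T$. If the total dropout rate $\gamma=pT$ is fixed instead, as in the experiments of [1], the bound is $\Omega(\gamma\rho/(Tn\varepsilon^2))$.

### 4.3 Explicit Noise for IncA

**Theorem 3.** *Let $L<T\le\sqrt n$. The protocol of Section 3.1, with real messages and*
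$$\sigma_\star^2=\frac{C\ln(2/\delta)}{n\varepsilon^2},\qquad \sigma_\Delta^2=\frac{C(L^2+w^{-2})\ln(2/\delta)}{T\varepsilon^2},$$
*is $(\varepsilon,\delta)$-DP against each adversary. Its error for the target $\bar x$ satisfies*
$$\mathrm{MSE}\lesssim\frac{\ln(2/\delta)}{n^2\varepsilon^2}+\frac{p\,(L^2+w^{-2})\ln(2/\delta)}{n\varepsilon^2}+\frac{pT}{n}.$$

For fixed $\gamma=pT$, the middle term decreases as $1/T$. This accounts for the benefit of additional iterations observed in [1].

**Corollary 4.** *Let $L+1\le\sqrt n$ and $p(L+1)\le1/4$. With the variances of Theorem 3, quantized IncA uses $Q=O(L^4/(\varepsilon\sqrt p))$ symbols and is $(\varepsilon,2\delta)$-DP against each adversary. For the target $\bar x$,*
$$\mathrm{MSE}\lesssim\frac{\ln(2/\delta)}{n^2\varepsilon^2}+\frac{pL^4\ln(2/\delta)}{n\varepsilon^2}.$$

Suppose that $\rho$ is constant, $\delta$ is inverse polynomial, and the hypotheses of Theorem 2 and Corollary 4 hold. Then the optimal error with short messages is $p/(n\varepsilon^2)$, up to a factor $\mathrm{polylog}(n)$.

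### 4.4 The Threshold in Message Length

**Theorem 5.** *Let $\delta=n^{-K}$ for a constant $K>0$, and let $n$ be sufficiently large. The protocol of Section 3.3 uses $T=\mathrm{polylog}(n)$ iterations and $Q=n\,\mathrm{polylog}(n)$ symbols. If $pT\le1/4$, it is $(\varepsilon,\delta)$-DP on binary inputs against each adversary, and it has MSE $O(1/(n^2\varepsilon^2))$ for an admissible target.*

Take $\varepsilon$ and $\rho$ constant, and let $p$ be a sufficiently small inverse polylogarithm. The optimal error on binary inputs is then $n^{-1+o(1)}$ for every message length from $C\log\log n$ to $(1-c)\log_2n$. It falls to $O(n^{-2})$ at length $\log_2n+O(\log\log n)$.

## 5 Related Work

**Correlated Noise.** GOPA [2] and Decor [3] use pairwise canceling noise. Vithana et al. [4] optimize correlated Gaussian noise under dropouts and collusion, and Pathegama et al. [5] show that correlated noise can attain the optimal central cost. These works construct or optimize particular mechanisms, whereas Theorem 2 ranges over all interactive protocols in our model. Our privacy proof for IncA uses the noise shifting argument of [1, 2] together with a spectral gap, as in [3].

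**Approaches based on Recovery.** Secure aggregation tolerates dropouts with a server [6, 7], or with broadcast channels and correlated keys [8]. Giskard [9] performs private aggregation with committees. All of these identify parties. Theorem 5 only adapts [6, 7] to our channel, and its purpose is to locate the threshold.

**Lower Bounds.** Beimel, Nissim and Omri [10] and Chan, Shi and Song [11] prove lower bounds of local order for sparse communication patterns. Their coalition is chosen to surround a party. That is impossible when partners are drawn after the coalition is fixed, and the conclusion is then false without dropouts. In the shuffle model, short anonymous messages achieve nearly central accuracy [14, 15], but the adversary there cannot link an honest message to its sender. Lower bounds for gossip with noisy messages [16] or without addresses [23] do not involve privacy. We know of no earlier lower bound for general private gossip under dropouts.

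**Techniques.** Fisher information was used for local DP in [13]. Controlling adaptively chosen statistics by the entropy of a transcript is standard in adaptive data analysis [21]. Our conditionally centered variables are in the spirit of Chatterjee's use of Stein's method [22]. The rounding in Section 3.2 comes from lattice cryptography [19].

## 6 Conclusion and Future Work

In the parameter range of Theorem 2, gossip with short anonymous messages improves on local DP by a factor of at most $O(1/(p\rho))$. For constant $\rho$, incremental injection already achieves this up to logarithms. Doing substantially better in our model requires messages almost as long as a name.

The protocol of Theorem 5 relies on announcements with about $n$ entries. It remains open whether long messages help when there are only mixing iterations. It would also be useful to remove the logarithmic gap and to match the dependence on small $\rho$.

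## Appendix A. Deferred Proofs

### A.1 Histories and Counts

Sections A.1–A.5 prove Theorem 1. There, $\tilde O(X)$ denotes a quantity of absolute value at most $B^CX$.

Put $M=\lfloor\sqrt{n/Q}\rfloor$. Since $I(\beta)\le\mathbb ES^2\le2nB$, the theorem is trivial if $M$ is below a fixed power of $B$. We therefore assume that $M$ exceeds a sufficiently large fixed power of $B$. In particular, $n$ and $B$ are large. Note that $|s_i|\le B$.

**Good schedules.** Let $\Gamma$ consist of the dropout schedule and the public coins. Call a delivered mixing message *tapped* if the eavesdropper reads it or, under collusion, if its recipient is corrupted. Call it *lost* if its recipient drops out right after that iteration.

Given $\Gamma$, a delivered message of iteration $t$ is tapped with some probability $\rho_t$, tapped and lost with probability $r_t$, and untapped and lost with probability $q_t$. Different messages have independent fates. In a dissemination iteration, regard every message sent as delivered, and put $\rho_t=1$, $r_t=1-p$ and $q_t=p$.

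Each party survives with probability at least $3/4$. By Chernoff bounds, with probability at least $1-n^{-10}$,
$$n_{t+1}\ge n/2,\qquad\rho_t\ge\rho/2,\qquad r_t\ge p\rho/4,\qquad q_t\ge p/4\qquad\text{for all }t.\tag{1}$$
Other values of $\Gamma$ contribute at most $2Bn^{-9}$ to $I(\beta)$. Until the end of A.5, we condition on a value of $\Gamma$ that satisfies (1).

**Counts.** A *cell* is a pair $e=(t,a)$ of an iteration and a symbol. Let $d_{ie}\in\{0,1\}$ indicate that party $i$ delivers $a$ in iteration $t$. Let $c_{ie}$ be the number of copies of $a$ that $i$ receives and processes in that iteration, with $c_{ie}=0$ in dissemination iterations. Put
$$N_e=\sum_id_{ie},\qquad J_e=\sum_ic_{ie},\qquad U_e=N_e-J_e-Z_e.$$
Here $Z_e$ counts the tapped and lost copies in a mixing iteration, and the announced copies in a dissemination iteration. The adversary knows $Z=(Z_e)_e$. Given the past and $N_e$, the triple $(J_e,Z_e,U_e)$ is multinomial with probabilities $(1-r_t-q_t,\ r_t,\ q_t)$.

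**Histories.** The *history* $\omega_i$ consists of $x_i$, the private coins of $i$, its delivery acknowledgments and its counts $c_{ie}$. Together with a value $z$ of $Z$, it determines $v_i=(d_{ie},c_{ie})_e$. Write $v=\sum_iv_i=(N_e,J_e)_e$.

For each $z$, define a reference law $\pi_i^z$ on histories. The input, coins and acknowledgments have their true distributions. Independently of them, the counts $c_{ie}$, for mixing iterations $t$ with $i\in O_{t+1}$, are independent Poisson variables with means
$$\lambda_e=\frac{z_e+1}{r_tn_t}.$$

In a mixing cell, the true probability of given values $(c_{ie})_i$ and $z_e$ is
$$\frac{N_e!}{z_e!\,U_e!\prod_ic_{ie}!}\;n_t^{-J_e}r_t^{z_e}q_t^{U_e}.$$
Dividing by the Poisson probabilities and multiplying over cells gives the exact formula
$$\Pr(d\omega,\,Z=z)=K_z(v)\prod_i\pi_i^z(d\omega_i),\qquad K_z(v)=\prod_ek_e,\tag{2}$$
where
$$k_e=\mathrm{const}_e(z)\,\frac{N_e!}{U_e!}\,q_t^{U_e}\Big(\frac{r_t}{z_e+1}\Big)^{J_e}\tag{3}$$
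if $U_e\ge0$, and $k_e=0$ otherwise. In a dissemination cell, $k_e$ is a binomial probability, which also has the form (3).

**Marks.** Let $m_{it}$ indicate that the delivered message of $i$ in mixing iteration $t$ is tapped. If $i$ delivers nothing, let $m_{it}$ be an independent $\mathrm{Bernoulli}(\rho_t)$ coin. In dissemination iterations, let $m_{it}=1$. We extend $\pi_i^z$ by independent $\mathrm{Bernoulli}(\rho_t)$ marks that are independent of $\omega_i$.

We write $\mathbb E$ for the true expectation and $\mathbb E^z$ for expectation under $\prod_i\pi_i^z$. We write $\mathbb E_\pi$ for $\mathbb E^Z$ averaged over the true law of $Z$.

### A.2 The Parties Are Nearly Independent

**Lemma 6.** *Let $D$ be the Kullback–Leibler divergence of the true law of $(\omega,m)$ given $Z$ from $\prod_i\pi_i^Z$, averaged over $Z$. Then $D=\tilde O(Q)$.*

*Proof.* First omit the marks. By (2), the divergence is the entropy of $Z$ plus $\sum_e\mathbb E\ln k_e$. The entropy is at most $QT\ln(n+1)$, and $k_e\le1$ in dissemination cells.

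Fix a mixing cell and drop its indices. Put $b=1-r-q$ and $\Lambda=b(Z+1)/r$. Then $k$ is the multinomial probability of $(J,Z)$ divided by the $\mathrm{Poisson}(\Lambda)$ probability of $J$. Stirling's bound gives
$$\ln k\le\Lambda-J\ln\Lambda+\ln J!\le\frac{(J-\Lambda)^2}{\Lambda}+1+\ln(n+1).$$
The multinomial probabilities satisfy $P_N(j,z)/(z+1)=P_{N+1}(j,z+1)/(r(N+1))$. Hence $\mathbb E[J^2/\Lambda\mid N]\le1+bN$. Also $\mathbb E[J\mid N]=bN$ and $\mathbb E[\Lambda\mid N]=bN+b/r$. It follows that $\mathbb E[(J-\Lambda)^2/\Lambda]\le1+1/r$, so each cell contributes $\tilde O(1)$.

Now add the marks. Let $R_e$ count the tapped copies in mixing cell $e$. The triple $(\omega,Z,R)$ depends on the fates of equal symbols only through the multiset of those fates. Given this triple, the tapped senders of each cell therefore form a uniform subset of size $R_e$, independently across cells. Independent marks have the same conditional law given $R$.

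The additional divergence thus comes from $R$ alone. It is at most $-\sum_e\mathbb E\ln\mathrm{Bin}(R_e;N_e,\rho_t)$. Each term is the conditional entropy of $R_e$ given $N_e$, so the sum is at most $QT\ln(n+1)$. ∎

Let $D_i$ be the corresponding divergence for $(\omega_i,m_i)$ alone. The reference law is a product, so $\sum_iD_i\le D$.

The squared Hellinger distance $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ is at most the divergence. This gives two standard inequalities for functions $f$ of $(Z,\omega_i,m_i)$:
$$\mathbb Ef^2\le2\mathbb E_\pi f^2+2\|f\|_\infty^2D_i,\qquad|\mathbb Ef-\mathbb E_\pi f|^2\le2D_i\,(\mathbb Ef^2+\mathbb E_\pi f^2).\tag{4}$$
The first also holds with $\mathbb E$ and $\mathbb E_\pi$ exchanged.

### A.3 Consequence of Privacy

For $i\in H$, let $W_i$ consist of the marks $m_{it}$ and the products $m_{it}d_{i(t,a)}$. Define
$$g_i=\mathbb E^Z[s_i\mid W_i],\qquad\Psi=\sum_{i\in H}\mathbb E_\pi g_i^2,\qquad\alpha_i=\mathbb E\big[\mathbb E[s_i\mid Z,W_i]^2\big].$$

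**Lemma 7.** *We have $\Psi\lesssim\sum_{i\in H}\alpha_i+\tilde O(Q)$. The average of each $\alpha_i$ over $\Gamma$ is at most $8\varepsilon^2+4B\delta$.*

*Proof.* Put $X=\mathbb E_\pi g_i^2+B^2D_i$. By (4), $\mathbb Eg_i^2\le2X$. Applying (4) to $s_ig_i$ gives
$$\mathbb E_\pi g_i^2=\mathbb E_\pi[s_ig_i]\le\mathbb E[s_ig_i]+\sqrt{6B^2D_iX}\le\sqrt{2\alpha_iX}+\sqrt{6B^2D_iX}.$$
Hence $X\lesssim\alpha_i+B^2D_i$. Summing over $i$ proves the first claim.

The adversary can generate $(\Gamma,Z,W_i)$ from its view. Let $f_0$ and $f_1$ be the densities of this triple given $x_i=0$ and $x_i=1$, and let $f=(1-\beta)f_0+\beta f_1$. The conditional mean of $s_i$ is $(f_1-f_0)/f$, which is bounded by $B$ in absolute value.

The inputs are independent, so DP gives $|f_1-f_0|\le2\varepsilon f+f'$ for some $f'\ge0$ with $\int f'\le2\delta$. Therefore $((f_1-f_0)/f)^2\le8\varepsilon^2+2Bf'/f$. Integrating against $f$ proves the second claim. ∎

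### A.4 Correcting the Score

Call a cell *rare* if $z_e<M$, and *common* otherwise. Call a history *tame* if $d_{ie}=c_{ie}=0$ in all rare cells and $\sum_ec_{ie}\le B^2$. A tame history has $\|v_i\|_1\le2B^2$. Let $\nu_i=\pi_i^z(\text{not tame})$.

We have $\mathbb E[1/(Z_e+1)\mid N_e]\le1/(r_t(N_e+1))$, so $\mathbb E[N_e\mathbf 1(Z_e<M)]\le M/r_t$. Thus, in expectation, $\tilde O(QM)$ parties deliver or process a symbol in a rare cell. A party receives at most $T\le B$ messages in expectation, and more than $B^2$ with probability at most $n^{-10}$. By (4),
$$\sum_i\mathbb E\nu_i=\tilde O(QM).\tag{5}$$

For $i\in H$, let $h_i=\mathbb E^z[g_i\mid\omega_i]$ and define
$$u_i=\big(s_i-h_i-\mathbb E^z[s_i-h_i\mid\text{tame}]\big)\,\mathbf 1(\text{tame}),$$
with $u_i=0$ if $\nu_i=1$. Then $|u_i|\le4B$ and $\mathbb E^zu_i=0$. Since $s_i-h_i$ has mean zero and is bounded by $2B$,
$$u_i=s_i-h_i+\zeta_i,\qquad\mathbb E^z\zeta_i^2\le8B^2\nu_i.\tag{6}$$

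In the rest of the proof, sums over $i$ and $j$ range over $H$, and $0/0=0$.

**Lemma 8.** *Let $X_{ie}$ denote either $d_{ie}$ for all $i,e$, or $c_{ie}$ for all $i,e$. Then*
$$\sum_i\mathbb E(s_i-u_i)^2\lesssim\Psi+\tilde O(QM),\qquad\mathbb E\sum_e\frac{(\sum_iu_iX_{ie})^2}{N_e}\lesssim\frac\Psi\rho+\tilde O(QM).$$

*Proof.* The first bound follows from (4), (5), (6) and $\mathbb E^zh_i^2\le\mathbb E^zg_i^2$. We prove the second in two steps.

*Step 1: correlations under the reference law.* We claim that
$$\sum_e\frac{(\mathbb E^z[u_iX_{ie}])^2}{\mathbb E^zX_{ie}}\lesssim\frac{\mathbb E^zg_i^2}{\rho}+\tilde O(\nu_i).\tag{7}$$

Suppose $X=c$. The variables $(c_{ie}-\lambda_e)/\sqrt{\lambda_e}$, over the cells where $c_{ie}$ is Poisson, are orthonormal and orthogonal to $s_i$. By Bessel's inequality, the left side is at most $\mathbb E^z(u_i-s_i)^2$. Now use (6).

Suppose $X=d$. For fixed $t$, the events $d_{i(t,a)}=1$ are disjoint. Hence every $f$ satisfies
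$$\sum_a\frac{(\mathbb E^z[f\,d_{i(t,a)}])^2}{\mathbb E^zd_{i(t,a)}}\le\mathbb E^zf^2.\tag{8}$$
In particular, $\zeta_i$ contributes $\tilde O(\nu_i)$ to (7).

For $s_i-h_i$, put $\chi_t=m_{it}/\rho_t-1$. The product $m_{it}d_{ie}$ is part of $W_i$, so $\mathbb E^z[(s_i-g_i)(1+\chi_t)d_{ie}]=0$. The marks are independent of $\omega_i$, so $\mathbb E^z[s_i\chi_td_{ie}]=0$. Therefore
$$\mathbb E^z[(s_i-h_i)d_{ie}]=\mathbb E^z[(s_i-g_i)d_{ie}]=\mathbb E^z[f_td_{ie}],\qquad f_t=\mathbb E^z[g_i\chi_t\mid\omega_i].$$
Given $\omega_i$, the $\chi_t$ are orthogonal and have second moments at most $2/\rho$. Bessel's inequality gives $\sum_tf_t^2\le(2/\rho)\,\mathbb E^z[g_i^2\mid\omega_i]$. Together with (8), this proves (7).

*Step 2: transfer to the true law.* Fix $t$ and $z$, and let $e$ range over the $Q$ cells of iteration $t$. For $\varphi\in[-4B,4B]^Q$, put
$$Y_i(\varphi)=\sum_e(2\varphi_eu_i-\varphi_e^2)X_{ie}.$$
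Since $\sum_iX_{ie}\le N_e$, maximizing over each $\varphi_e$ gives
$$\sum_e\frac{(\sum_iu_iX_{ie})^2}{N_e}\le\max_\varphi\sum_iY_i(\varphi).$$
Restricting $\varphi$ to a grid of mesh $1/n$ loses at most 1. The grid has at most $(9Bn)^Q$ points.

As $u_i$ vanishes on histories that are not tame, $Y_i\le u_i^2\sum_eX_{ie}\le16B^4$. Moreover,
$$\mathbb E^zY_i^2\le144B^2\,\mathbb E^z\Big(\sum_e|\varphi_e|X_{ie}\Big)^2\le\tilde O(1)\sum_e\varphi_e^2\,\mathbb E^zX_{ie}.$$
For $X=d$, the last step uses disjointness. For $X=c$, it uses Poisson moments, Cauchy–Schwarz and $\sum_e\lambda_e\le4/r_t$.

Take $\vartheta=B^{-C}$ with $C$ large, and use $e^y\le1+y+y^2$ for $y\le1$. This gives
$$\ln\mathbb E^ze^{\vartheta Y_i}\le\vartheta\sum_e\Big(2\varphi_e\mathbb E^z[u_iX_{ie}]-\tfrac12\varphi_e^2\,\mathbb E^zX_{ie}\Big)\le2\vartheta\sum_e\frac{(\mathbb E^z[u_iX_{ie}])^2}{\mathbb E^zX_{ie}}.$$

Now apply the entropy inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\mu')+\ln\mathbb E_{\mu'}e^F$, given $Z=z$, to $F=\vartheta\max_\varphi\sum_iY_i(\varphi)$. Bound the exponential of the maximum by the sum over the grid, and use independence under the reference law. Averaging over $Z$ yields
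$$\mathbb E\sum_e\frac{(\sum_iu_iX_{ie})^2}{N_e}\le1+\frac{D+Q\ln(9Bn)}{\vartheta}+2\,\mathbb E\sum_{i,e}\frac{(\mathbb E^Z[u_iX_{ie}])^2}{\mathbb E^ZX_{ie}}.$$
Sum over $t$ and use (5), (7) and Lemma 6. ∎

### A.5 Proof of Theorem 1

*Step 1: smoothness of the likelihood.* Put $\tau=B^3/\sqrt M$. Call a vector $v$ *regular* for $z$ if every common cell has $N_e>0$ and
$$\Big|\frac{U_e}{q_tN_e}-1\Big|\le\tau,\qquad\Big|\frac{z_e+1}{r_tN_e}-1\Big|\le\tau.$$
In that case, common cells satisfy $N_e\ge M/2$ and $U_e\ge pN_e/8$.

Let $\mathcal E$ be the event that the true $v$ satisfies these inequalities with $\tau/2$ in place of $\tau$. A common cell has $N_e\ge M$ in the true execution. Chernoff bounds for $Z_e$ and $U_e$ given $N_e$ therefore show that
$$\Pr(\mathcal E^c)\le4QTe^{-\Omega(B^4)}\le n^{-10}.$$
On $\mathcal E$, removing one or two tame parties from $v$ leaves a regular vector.

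Change a regular vector in its common cells by an integer vector $\Delta$ with $\|\Delta\|_1\le4B^2$. By (3), $\ln k_e$ changes by
$$-\Delta U_e\ln\frac{U_e}{q_tN_e}-\Delta J_e\ln\frac{z_e+1}{r_tN_e}+O\Big(\frac{\|\Delta_e\|_1^2}{U_e}\Big).$$
So the product of the common factors stays positive and changes by a factor $1+\tilde O(M^{-1/2})$. The rare factors do not change.

*Step 2: centered variables.* For distinct $i,j\in H$, define
$$\xi_i=u_i\,\frac{K_Z(v-v_i)}{K_Z(v)}\,\mathbf 1(v-v_i\text{ is regular}),$$
$$\xi_{ij}=u_iu_j\,\frac{K_Z(v-v_i-v_j)}{K_Z(v)}\,\mathbf 1(v-v_i-v_j\text{ is regular}).$$
By Step 1, both are always $\tilde O(1)$. On $\mathcal E$ we have $\xi_i=u_i+\tilde O(M^{-1/2})$.

Let $F$ be a bounded function of $Z$ and of the histories other than $\omega_i$. By (2),
$$\mathbb E[F\xi_i]=\sum_z\mathbb E^z\big[F\,u_i\,K_z(v-v_i)\,\mathbf 1(v-v_i\text{ is regular})\big]=0.$$
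The first equality holds because $K_z(v)>0$ wherever the integrand is nonzero, by Step 1. The second holds because only $u_i$ depends on $\omega_i$, and $\mathbb E^zu_i=0$. The same calculation gives $\mathbb E\xi_{ij}=0$.

The data $\mathcal D$ are a function of $(\Gamma,Z,\omega_1)$, and $1\notin H$. Subtracting $\sum_i\xi_i$ from $S$ therefore leaves its conditional mean unchanged. For $i\ne j$, we have $\mathbb E[s_is_j]=\mathbb E[s_j\xi_i]=0$. Hence
$$\mathbb E\big[\mathbb E[S\mid\mathcal D]^2\big]\le\mathbb E\Big(\sum_i(s_i-\xi_i)\Big)^2=\sum_i\mathbb E(s_i-\xi_i)^2+\mathbb E\sum_{i\ne j}(\xi_i\xi_j-\xi_{ij}).\tag{9}$$
By Lemma 8, the first sum is $O(\Psi)+\tilde O(QM+n/M)$.

*Step 3: pairs of parties.* The event $\mathcal E^c$ contributes $\tilde O(n^{-8})$ to the second sum, so we work on $\mathcal E$. Only tame parties contribute, and sums over $e$ now range over common cells.

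For tame $i\ne j$, we have $\xi_{ij}=\xi_i\xi_je^{\Phi_{ij}}$, where
$$\Phi_{ij}=\ln\frac{K_Z(v)\,K_Z(v-v_i-v_j)}{K_Z(v-v_i)\,K_Z(v-v_j)}.$$
Put $\ell_{ie}=d_{ie}-c_{ie}$ and
$$G_{ij}=\sum_e\frac{(d_{ie}+c_{ie})(d_{je}+c_{je})}{U_e}.$$
Then $G_{ij}=\tilde O(1/M)$, and $\sum_{i,j}G_{ij}\le\sum_e4N_e^2/U_e=\tilde O(n)$.

Only the factorials in (3) contribute to $\Phi_{ij}$. For integers with $|a|+|b|\le m/2$,
$$\ln\frac{m!\,(m-a-b)!}{(m-a)!\,(m-b)!}=\frac{ab}{m}\Big(1+O\Big(\frac{|a|+|b|}{m}\Big)\Big).$$
It follows that $|\Phi_{ij}|\lesssim G_{ij}$ and
$$1-e^{\Phi_{ij}}=\sum_e\Big(\frac{\ell_{ie}\ell_{je}}{U_e}-\frac{d_{ie}d_{je}}{N_e}\Big)+\tilde O(G_{ij}/M).$$

Multiply by $\xi_i\xi_j$ and sum over $i\ne j$. The error terms total $\tilde O(n/M)$, and so do the missing diagonal terms. Once the diagonal is added, the terms with $N_e$ form a nonpositive sum and can be dropped. Thus
$$\sum_{i\ne j}(\xi_i\xi_j-\xi_{ij})\le\sum_e\frac{(\sum_i\xi_i\ell_{ie})^2}{U_e}+\tilde O(n/M)\le2\sum_e\frac{(\sum_iu_i\ell_{ie})^2}{U_e}+\tilde O(n/M).$$
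The last step uses $(\xi_i-u_i)^2=\tilde O(1/M)$ and $\sum_{i,j}G_{ij}=\tilde O(n)$.

Since $U_e\ge pN_e/8$, Lemma 8 bounds the right side of (9) by $O(\Psi/(p\rho))+\tilde O(QM+n/M)$. Finally, $QM+n/M\lesssim\sqrt{nQ}$. Applying Lemma 7 and averaging over $\Gamma$ completes the proof. ∎

### A.6 Proof of Theorem 2

Put $\beta_0=n^{-3\kappa}$, and give the parties outside $H$ independent $\mathrm{Bernoulli}(\beta_0)$ inputs. For $\beta\in[\beta_0,2\beta_0]$ and large $n$, we have $B\le n^{3\kappa}$. If $\kappa$ is small enough in terms of $c$, the second term of Theorem 1 is at most $n^{1-2\kappa}\le n\varepsilon^2$. So on this interval,
$$I(\beta)\le\frac1{4\theta^2},\qquad\text{where}\quad\theta^2=\frac{p\rho}{4(C+1)n\varepsilon^2}.$$
For small $\kappa$, we have $\theta\le\beta_0$ and $\sqrt{\beta_0/n}=o(\theta)$.

Let $A$ be the event that the estimate exceeds $\beta_0+\theta/8$. Then
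$$\Big|\frac d{d\beta}\Pr\nolimits_\beta(A)\Big|=\big|\mathbb E[(\mathbf 1_A-\tfrac12)S]\big|\le\tfrac12\sqrt{I(\beta)}\le\frac1{4\theta}.$$
Hence $\Pr_{\beta_0}(A)+\Pr_{\beta_0+\theta}(A^c)\ge3/4$.

The set $\mathcal I$ is independent of the inputs, and $|\mathcal I\cap H|\ge n/4$ with probability $1-o(1)$. By Chebyshev's inequality, each of the following holds with probability $1-o(1)$:

- Under $\beta_0$, the target is at most $\beta_0+\theta/16$.
- Under $\beta_0+\theta$, the target is at least $\beta_0+3\theta/16$.
- Under either value, the input has at most $3\beta_0n$ ones.

So under one of the two distributions, with probability at least $1/3$, the input has at most $3\beta_0n$ ones and the error is at least $\theta/16$. Some such input has MSE at least $\theta^2/768$. ∎

### A.7 Proof of Theorem 3

Call a mixing message *hidden* if the adversary does not see its content.

**Lemma 9.** *Fix the dropout schedule, a block of at least $L$ mixing iterations, and a set $G$ of at least $n/4$ honest parties that are online throughout the block. Form the multigraph on $G$ whose edges are the hidden messages of the block. Except with probability $ne^{-L/64}$, the second smallest eigenvalue of its Laplacian is at least $L/8$.*

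*Proof.* The matrix Chernoff bound [18] concerns sums of independent positive semidefinite matrices of dimension at most $n$ and norm at most $R$. If the expected sum is at least $\mu$ times the identity, then the least eigenvalue is below $\mu/2$ with probability at most $ne^{-\mu/(8R)}$.

Our Laplacian has one independent summand of norm at most 2 for each sender and iteration. In each iteration, each ordered pair is a hidden edge with probability at least $1/(2n)$. On the space orthogonal to the constant vector, we can therefore take $\mu=L/4\le L|G|/n$. ∎

**Privacy.** Fix an honest party $i^*$, and let $G=O_T\setminus(\mathcal C\cup\{i^*\})$. Split the $T-1$ mixing iterations into consecutive blocks with lengths between $L$ and $2L$. Call a block *active* if $i^*$ is online throughout it.

By Chernoff bounds and Lemma 9, the following hold together with probability at least $1-\delta/2$:

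- We have $|G|\ge n/4$.
- Each party sends or receives at most $6L$ messages per block.
- In each active block, the hidden multigraph on $G\cup\{i^*\}$ has spectral gap at least $L/8$.

Fix a pattern of dropouts, recipients, observations and losses with these properties. We construct a shift of the noise that hides a change of 1 in $x_{i^*}$. Other changes follow by scaling.

In each active block $b$, route $|b|/(T-1)$ units from $i^*$ to $G$ along hidden edges, with equal amounts arriving at all members of $G$. Flows may be negative. The least squared norm of such a flow is at most the squared norm of the demand divided by the spectral gap. So we can choose a flow $f$ with $\sum f^2\lesssim L/T^2$ in each block.

Let $k\le1$ be the total amount routed. Shift $\eta_j^\star$ by $-k/|G|$ for each $j\in G$. Prescribe $\Delta y_i^{(t-1)}=f/w$ if the message of $i$ in iteration $t$ carries flow $f$, and prescribe zero change for all other states.

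While $i$ is online, $y_i^{(t)}$ equals $(t+1)\tilde x_i/T+\eta_{i,t+1}$ minus its net outflow so far. Let $F_{it}$ be the net outflow of $f$ from $i$ through iteration $t$. The prescribed changes are then realized by
$$\Delta\eta_{i,t+1}=\Delta y_i^{(t)}+F_{it}-\frac{t+1}{T}\,\Delta\tilde x_i\qquad(i\in O_{t+1}).\tag{10}$$
For $i\in O_T$, we have $F_{i,T-1}=\Delta\tilde x_i$, because $k=1$ when $i^*\in O_T$. So (10) respects $\eta_{i,T}=0$. Only hidden messages change, and the view is unchanged.

We bound $\sum_{i,t}(\Delta\eta_{i,t})^2$ by splitting (10) into three parts.

- The terms $\Delta y$ contribute $\sum f^2/w^2\lesssim1/(w^2T)$.
- The part of $F_{it}$ from the current unfinished block has square at most $6L$ times the sum of $f^2$ over the edges of that block at $i$. Summing over $i$ and $t$ gives $O(L^2/T)$.
- The part of $F_{it}$ from finished blocks, minus $(t+1)\Delta\tilde x_i/T$, is $O(L/T)$ for $i^*$. For members of $G$, it is at most $1/|G|$ in absolute value. This contributes $O(L^2/T+T/n)=O(L^2/T)$.

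With the stated variances and $C$ large enough,
$$\frac{\|\Delta\eta^\star\|^2}{\sigma_\star^2}+\frac{\|\Delta\eta\|^2}{\sigma_\Delta^2}\le\frac4{n\sigma_\star^2}+\frac{O(L^2+w^{-2})}{T\sigma_\Delta^2}<\frac{\varepsilon^2}{2\ln(2.5/\delta)}.$$
By [17, Theorem A.1], a standard Gaussian vector and its shift by a vector of this squared norm are $(\varepsilon,\delta/2)$-indistinguishable. Adding the probability of a bad pattern proves privacy.

**Accuracy.** Let $n_*$ be the number of announced values. Let $A_{it}\in[0,1]$ be the fraction of a unit added to $y_i^{(t)}$ that ends in the announced sum, with $A_{it}=0$ for $i\notin O_{t+1}$. If $i\in O_t$ sends to $j$ in iteration $t$, then
$$A_{i,t-1}=A_{it}+w(A_{jt}-A_{it})\mathbf 1(j\in O_t).$$

Condition on the dropouts and the final losses. The vector $A_{\cdot t}$ depends only on the recipients in iterations after $t$. Let $\bar A_t$ be its average over $O_t$, and put
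$$V_t=\sum_{i\in O_t}(A_{it}-\bar A_t)^2,\qquad E_t=\sum_{i\in O_t}(A_{i,t-1}-A_{it})^2.$$
Averaging over the recipients of iteration $t$ gives $\mathbb EE_t=2w^2(n_t/n)V_t$ and
$$\mathbb E\sum_{i\in O_t}(A_{i,t-1}-\bar A_t)^2=V_t-2w(1-w)\frac{n_t}nV_t\le V_t-\mathbb EE_t.$$
With $O_0=[n]$, it follows that $\mathbb EV_{t-1}\le\mathbb EV_t-\mathbb EE_t+n_{t-1}-n_t$. Also $V_{T-1}\le n_{T-1}-n_*$. Telescoping and removing the conditioning,
$$\sum_t\mathbb EE_t\le\mathbb E(n-n_*)\le pTn.\tag{11}$$

The totals $\sum_iA_{it}$ form a martingale in decreasing $t$. It starts at $n_*$, and its increments have variance at most $\mathbb EE_t$. Put $a_i=\frac1T\sum_tA_{it}$. Then $\mathbb E(\sum_ia_i-n_*)^2\le pTn$, and $\mathbb E(1-a_i)\le pT$ by symmetry.

The announced sum minus $n_*\bar x$ equals
$$\sum_ia_i(x_i-\bar x)+\bar x\Big(\sum_ia_i-n_*\Big)+\sum_ia_i\eta_i^\star+\sum_{i,t}(A_{i,t-1}-A_{it})\eta_{i,t}.$$
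The variables $1-a_i\in[0,1]$ are exchangeable and $\sum_i(x_i-\bar x)=0$. So the first term has second moment at most $n\,\mathbb E(1-a_1)^2\le pTn$. The other three have second moments at most $pTn$, $n\sigma_\star^2$ and, by (11), $pTn\sigma_\Delta^2$.

Finally, $n_*\ge n/2$ except with probability $e^{-\Omega(n)}$, and the clipped error is at most 1. The bound follows. ∎

### A.8 Proof of Corollary 4

First ignore clipping. Let $\phi_s$ be the $\mathcal N(0,s)$ density, and let $k$ range over the grid. When $u$ is transmitted, the value used by the receiver has density
$$\frac{\sum_k\phi_p(k-u)\,\phi_p(y-k)}{\sum_k\phi_p(k-u)}=\phi_{2p}(y-u)\,\frac{\sum_k\phi_{p/2}(k-(u+y)/2)}{\sum_k\phi_p(k-u)}.$$
By Poisson summation, each sum on the right equals $\sqrt{L/p}\,(1+O(e^{-L}))$. So each transmission is within total variation distance $O(e^{-L})$ of a channel that adds independent $\mathcal N(0,2p)$ noise.

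For privacy, replace the hidden transmissions by this channel. Fix its noise and the random seeds of all other transmissions. The shift (10) changes only hidden messages, so it still preserves the view.

For accuracy, replace all transmissions by the Gaussian channel. Each noise term reaches the announced sum with a coefficient in $[0,1]$. This adds at most $2pnT$ to the variance of the sum.

It remains to bound the range. Except with probability $nTe^{-\Omega(L)}$, no party receives more than $L$ messages in an iteration, every Gaussian is within $\sqrt L$ standard deviations of its mean, and every rounding error is at most $\sqrt L$. In each iteration, the largest absolute state then grows by a factor at most $1+wL=1+1/L$, plus $O(L^{5/2}/\varepsilon)$. It stays $O(L^{7/2}/\varepsilon)$, so no clipping occurs.

The replacements and the clipping cost at most $\delta/n^2$ in total variation. The corollary now follows from Theorem 3. ∎

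### A.9 Proof of Theorem 5

There are at most $L$ primes in $(L,2L]$. By Chebyshev's estimates, their product is $e^{\Omega(L)}>4n$. By Chernoff bounds and Lemma 9, all of the following hold except with probability $\min\{\delta,n^{-2}\}$.

- At least $0.7n$ parties survive, and at least $n/4$ of them are honest.
- Each party holds at most $3L$ pair masks per prime and $O(L^3)$ shares in total. All steps therefore fit into a fixed schedule of $L^{O(1)}$ iterations.
- Every post of a survivor is announced in full, so $\mathcal I\supseteq O_{T+1}$.
- In every sharing by a member of $\mathcal J$, at least $0.6L$ shares reach survivors.
- In every sharing by an honest party, fewer than $0.6L$ shares are observed during step 2.
- For each prime, the hidden pair masks connect the honest members of $\mathcal I$.

Lemma 9 applies to the last item because $\mathcal I$ depends only on dropouts and dissemination losses. Fix a pattern with these properties.

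**Privacy.** Consider the self masks of honest parties outside $\mathcal I$, and the hidden pair masks between honest members of $\mathcal I$. Step 4 reveals no shares of these masks. The shares observed in step 2 are below the threshold, so they are independent of the masks.

The posted values of honest parties outside $\mathcal I$ are therefore uniform. Now give all other masks to the adversary. By connectivity, the values of the honest members of $\mathcal I$, with the known masks removed, are uniform subject to their sum. Hence the view can be simulated from $\sum_{i\in\mathcal I\setminus\mathcal C}(x_i+\eta_i)$.

Negative binomial shapes add under independent sums, and $|\mathcal I\setminus\mathcal C|\ge n/4$. The noise in this sum is thus a discrete Laplace variable with ratio $e^{-\varepsilon}$ plus independent noise. The view is $\varepsilon$-DP for every good pattern, and $(\varepsilon,\delta)$-DP overall.

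**Accuracy.** Step 4 reconstructs every mask that does not cancel in the sum over $\mathcal I$. The estimator obtains $\sum_{i\in\mathcal I}(x_i+\eta_i)$ modulo a number greater than $4n$.

If the total noise is at most $n$ in absolute value, this integer is recovered exactly. Otherwise the clipped error is at most 1. In both cases the error is at most $|\sum_{i\in\mathcal I}\eta_i|/|\mathcal I|$. The noise has variance $O(1/\varepsilon^2)$, and bad patterns add at most $n^{-2}$. So the MSE is $O(1/(n^2\varepsilon^2))$ for the admissible target defined by $\mathcal I\cup O_{T+1}$. ∎
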